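\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\clip}{\mathsf{clip}}
\newcommand{\mult}{\mathsf{mult}}

\title{A Short Proof of the Approximation Guarantees\\ for Second Order Flow Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Second order flow matching learns the acceleration of a Gaussian interpolation along with its velocity. For a target density of Besov smoothness $s$ on a $d$-dimensional cube, Gong, Li, Liang, Long, Shi, Song and Tian bound the error with which a ReLU network of about $N$ parameters approximates this acceleration. The squared error has order $N^{-2s/d}$ at small times and order $N^{-\eta}$, for any $\eta$, at large times. We derive both rates from one construction. We replace the density by a signed piecewise polynomial whose residual is small in $L^2$ and has vanishing moments on a grid. The Cauchy--Schwarz inequality then gives the first rate, and Taylor's formula gives the second. The proof needs no pointwise bounds on the noisy density, no analysis near the boundary, and no second network for large times. It also gives smaller networks under fewer assumptions on the target. At large times the network must be given the interpolation schedule or be able to compute it. The original statement omits this condition, and we show that it cannot be dropped.
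\end{abstract}

\section{Introduction}

Flow matching~\cite{lcb23} generates data by integrating a learned vector field that connects Gaussian noise to a target distribution. High order variants~\cite{cgl25} also learn the acceleration of the connecting path. A basic theoretical question is how large a network must be to represent these fields.

For densities in a Besov space, Oko, Akiyama and Suzuki~\cite{oas23} answered this question for the score of a diffusion model. Fukumizu et al.~\cite{fsi25} carried their method over to the velocity, and Gong et al.~\cite{gll25} to the acceleration. The method is long. It first bounds the noisy density from both sides and the field from above. At small times it treats the interior and the boundary of the cube separately, using extra smoothness and extra splines near the boundary. At large times it restarts from a smoothed density, expands that density in new splines, and repeats the analysis.

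We give a short proof of the main result of~\cite{gll25}, namely its Theorems 4.1 and 4.2. The acceleration is a ratio of Gaussian integrals of the target density $p_0$. Replace $p_0$ by a function $f$ and clip the ratio. An elementary inequality reduces the resulting error to integrals $\int (Ke)^2/p_t$, where $e=f-p_0$, $K$ is a Gaussian integral operator and $p_t$ is the noisy density. Two observations bound these integrals.
\begin{itemize}
\item By Cauchy--Schwarz, $\int (Ke)^2/p_t\le\int e^2/p_0$. This holds at every time and does not distinguish the boundary from the interior.
\item One orthogonal projection makes the moments of $e$ vanish on a grid of mesh $N^{-1/d}$, without increasing $\|e\|_2$. Then $Ke$ is negligible once the noise level exceeds the mesh by a power of $N$.
\end{itemize}
So the same $f$, and the same network, serve at all times. To build the network we use multiplication and a single lemma on functions of one variable, which covers reciprocals, fractional powers and Gaussian integrals together. Beyond textbook facts, we quote only Whitney's inequality and Yarotsky's formula for interpolating a square. No lemma of~\cite{gll25,fsi25,oas23} is used.

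The small time theorem is proved with exactly the original conclusion. The large time theorem needs a qualification. A network that receives $t$ has to compute the schedule and its second derivatives from $t$. The proof in~\cite{gll25} takes this for granted, and for an unrestricted schedule the statement is false (Proposition~\ref{prop:counter}). We prove the original bound for every schedule when these values are supplied as inputs, and with $t$ as the input whenever a network can compute them.

\paragraph{Roadmap.} Section~\ref{sec:related} discusses earlier proofs and the ideas we borrow. Section~\ref{sec:preli} fixes the setting, and Section~\ref{sec:main} states the theorems. Section~\ref{sec:tech} gives the construction with full proofs. Section~\ref{sec:conclusion} concludes. The appendix specializes the construction to the two time ranges.

\section{Related Work}\label{sec:related}

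\paragraph{Diffusion Models.} The plan of approximating $p_0$, smoothing each basis function and taking a clipped ratio comes from~\cite{oas23}. Fu et al.~\cite{fywc24} use local polynomials in place of splines. For H\"older densities, Fan, Gu and Li~\cite{fgl25} remove the extra boundary smoothness by dividing $p_t$ by a smooth weight, as part of a long analysis of factorizable densities.

The closest recent argument is that of Gao and Jiao~\cite{gj26a}, for H\"older densities of order $s>2$. At small noise they replace $p_0$ by a piecewise polynomial probability density bounded away from zero. They bound the effect by relative entropy and compute the new denoiser from truncated Gaussian moments. At large noise they use a second construction, based on a local analyticity theorem for the posterior mean. Their error bound is integrated over noise levels. We also use piecewise polynomials and truncated Gaussian moments. Our comparison holds at each time and allows a signed approximant that is close only in $L^2$. This freedom covers Besov densities, and it permits the projection that makes the second construction unnecessary.

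\paragraph{Flow Matching.} The bounds of~\cite{gll25} are the second order counterparts of Theorems 7 and 8 in~\cite{fsi25}; related bounds appear in~\cite{cgl25}. Gao and Jiao~\cite{gj26b} treat the velocity of the linear schedule for H\"older densities, again with different constructions in the two time ranges. The papers~\cite{oas23,fsi25,fgl25,gj26a,gj26b} go on to statistical rates, which we do not address.

\paragraph{Approximation Tools.} The adaptive selection of cubes in Lemma~\ref{lem:f} is classical~\cite{bs67}; see~\cite{suz19} for its use with networks. Matching local moments is a standard way to approximate Gaussian mixtures~\cite{gv07}. Our Cauchy--Schwarz step is the usual proof of the data processing inequality for the $\chi^2$ divergence. The multiplication network is Yarotsky's~\cite{yar17}, with the Lipschitz error estimate found in~\cite{gkp20}. Lemma~\ref{lem:sector} adapts the piecewise Taylor expansion used for the reciprocal in~\cite{oas23}. General results on holomorphic functions are in~\cite{osz22}.

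\section{Preliminary}\label{sec:preli}

We fix notation in Section~\ref{sec:notation}. Sections~\ref{sec:nn}, \ref{sec:besov} and~\ref{sec:flow} describe the networks, the smoothness class and the acceleration field.

\subsection{Notations}\label{sec:notation}

Let $I^d:=[-1,1]^d$, and let $\mathcal D_j$ be its partition into $2^{jd}$ equal cubes. Put $v_+:=\max\{v,0\}$. The point of $[l,r]$ nearest to $v$ is $\clip(v;l,r):=l+(v-l)_+-(v-r)_+$. The standard Gaussian density, in any dimension, is $\varphi$. The integer $N$ is always sufficiently large. Constants in $O(\cdot)$ and $\lesssim$ may depend on the target, the schedule and all parameters declared fixed, but not on $N$, $t$ or $x$.

\subsection{Neural Network Class}\label{sec:nn}

A network in $\mathcal M(L,W,S,B)$ is a composition of $L$ affine maps with coordinatewise ReLUs between them. Its layer widths form the vector $W$. It has at most $S$ nonzero parameters, each of absolute value at most $B$. The size allowed in~\cite{gll25} is
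\begin{equation}\label{eq:old}
L=O(\log^4N),\quad \|W\|_\infty=O(N\log^6N),\quad S=O(N\log^8N),\quad B=e^{O(\log N\log\log N)}.
\end{equation}
Our construction has the smaller size
\begin{equation}\label{eq:new}
L=O(\log^3N),\quad \|W\|_\infty=O(N),\quad S=O(N\log^3N),\quad B=N^{O(1)}.
\end{equation}

\subsection{Besov Space}\label{sec:besov}

Let $s>0$, $0<p,q\le\infty$ and $r:=\lfloor s\rfloor+1$. The modulus of smoothness of $g\in L^p(I^d)$ is $w_{r,p}(g,h):=\sup_{\|v\|_2\le h}\|\Delta_v^rg\|_p$. Here the $r$-th difference $\Delta^r_v g$ is set to zero when one of its points leaves $I^d$. We write $g\in B^s_{p,q}(I^d)$ if $h^{-s}w_{r,p}(g,h)$ lies in $L^q((0,\infty),\mathrm dh/h)$. Since $w_{r,p}$ is monotone in $h$, this implies $w_{r,p}(g,h)\lesssim h^s$.

\begin{fact}[Whitney's Inequality on a Grid, see~\cite{dp88}]\label{fac:whitney}
Let $0<p<\infty$, $g\in L^p(I^d)$ and $j\ge0$. There is a function $P_j$, equal on each cube of $\mathcal D_j$ to a polynomial of degree less than $r$ in each variable, with $\|g-P_j\|_p\le C(d,r,p)\,w_{r,p}(g,2^{-j})$.
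\end{fact}

\subsection{Basic Concepts of Flow Matching}\label{sec:flow}

Let $Y\sim p_0$ and $Z\sim\mathcal N(0,I_d)$ be independent. Given a twice differentiable schedule $(\alpha_t,\beta_t)_{0<t\le1}$, put $X_t:=\alpha_tZ+\beta_tY$ and let $p_t$ be its density. The acceleration field is\footnote{This is the field approximated in the proofs of both main theorems of~\cite{gll25}. An auxiliary computation there differentiates the conditional velocity at a fixed position and obtains extra terms, which those proofs do not retain.}
\[
a_t(x):=\E[\alpha_t''Z+\beta_t''Y\mid X_t=x].
\]
For $\alpha>0$, $\beta\ge0$ and a weight $\xi\in\{1,y_1,\dots,y_d,z_1,\dots,z_d\}$, define
\[
K_\xi g(x,\alpha,\beta):=\int_{I^d}\xi\,\alpha^{-d}\varphi(z)\,g(y)\dd y,\qquad\text{where } z:=\frac{x-\beta y}{\alpha}.
\]
At a given time $t$ we take $(\alpha,\beta)=(\alpha_t,\beta_t)$ and omit these arguments. Then $p_t=K_1p_0$. By Bayes' formula, the functions $m_\xi:=K_\xi p_0/p_t$ for $\xi=y_i,z_i$ are the conditional means of $Y_i$ and $Z_i$. Hence
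\begin{equation}\label{eq:a}
(a_t)_i=\alpha_t''\,m_{z_i}+\beta_t''\,m_{y_i}.
\end{equation}

\begin{definition}[Representable Schedule]\label{def:rep}
A vector $\vartheta=(\wh\alpha,\wh\beta,\lambda,\mu)$ is \emph{$A$-accurate at $t$} if
\[
|\wh\alpha-\alpha_t|+|\wh\beta-\beta_t|\le N^{-A},\qquad
|\lambda-\alpha_t''|+|\mu-\beta_t''|\le N^{-A}(|\alpha_t''|+|\beta_t''|).
\]
The schedule is \emph{representable} on an interval if, for every fixed $A$, some network $t\mapsto\vartheta(t)$ of size~\eqref{eq:old} is $A$-accurate at every $t$ in that interval.
\end{definition}

\section{Main Result}\label{sec:main}

Section~\ref{sec:small} treats small times and Section~\ref{sec:large} treats large times. The assumptions are listed in Section~\ref{sec:ass}, along with the parameters in $T_0:=N^{-R_0}$ and $T_*:=N^{-(\kappa^{-1}-\delta)/d}$. The networks in~\cite{gll25} also receive the output of a first order network. Ours do not need that input, and giving it zero weights recovers the original form.

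\subsection{Acceleration Error for Small \texorpdfstring{$t$}{t}}\label{sec:small}

\begin{theorem}[Small $t$, cf.\ Theorem 4.1 in~\cite{gll25}]\label{thm:small}
Under Assumptions~\ref{ass:p} and~\ref{ass:schedule}, there is a network $u_1$ of size~\eqref{eq:new} such that, for all $t\in[T_0,3T_*]$,
\[
\int\|u_1(x,t)-a_t(x)\|_2^2\,p_t(x)\dd x\lesssim\big((\alpha_t'')^2\log N+(\beta_t'')^2\big)N^{-2s/d}.
\]
\end{theorem}

\subsection{Acceleration Error for Large \texorpdfstring{$t$}{t}}\label{sec:large}

\begin{theorem}[Large $t$, cf.\ Theorem 4.2 in~\cite{gll25}]\label{thm:large}
Let Assumptions~\ref{ass:p} and~\ref{ass:schedule} hold. Fix $\eta>0$ and let $t_*\in[T_*,1]$. The bound
\begin{equation}\label{eq:large}
\int\|u_2(x,t)-a_t(x)\|_2^2\,p_t(x)\dd x\lesssim\big((\alpha_t'')^2\log N+(\beta_t'')^2\big)N^{-\eta}\qquad\text{for all }t\in[2t_*,1]
\end{equation}
is attained as follows.
\begin{itemize}
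\item {\bf Part 1.} For every schedule, it holds with $u_2(x,t)=U(x,\alpha_t,\beta_t,\alpha_t'',\beta_t'')$, where $U$ is one network of size~\eqref{eq:new}.
\item {\bf Part 2.} If the schedule is representable on $[2t_*,1]$, it holds with a network $u_2$ of size~\eqref{eq:old} whose input is $(x,t)$.
\item {\bf Part 3.} Part 2 applies, with size~\eqref{eq:new}, if the power laws of Assumption~\ref{ass:schedule} hold on all of $(0,1]$. The same is true if $\alpha,\beta\in C^\infty((0,1])$ and $\alpha'',\beta''$ have no common zero.
\end{itemize}
\end{theorem}

\section{Technique Overview}\label{sec:tech}

Section~\ref{sec:ass} lists the assumptions. Section~\ref{sec:f} constructs the approximant $f$, and Section~\ref{sec:ratio} shows that one clipped ratio built from $f$ achieves both rates. Section~\ref{sec:sub} realizes this ratio by a network, and Section~\ref{sec:assemble} assembles the acceleration.

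\subsection{Basic Assumptions}\label{sec:ass}

\begin{assumption}[Target]\label{ass:p}
The density $p_0$ is supported on $I^d$ and satisfies $p_0\ge C_0^{-1}$ there. It belongs to $B^s_{p',q'}(I^d)$, where $0<p',q'\le\infty$ and $s>d(1/p'-1/2)_+$.
\end{assumption}

\begin{assumption}[Schedule]\label{ass:schedule}
There are fixed positive constants $b_0,\wt b_0,\kappa,\wt\kappa,\bar t,c_0,D,K_0$, together with $\delta\in(0,1/\kappa)$ and $R_0\ge1/\kappa$, such that:
\begin{itemize}
\item $\alpha_t=b_0t^\kappa$ and $1-\beta_t=\wt b_0t^{\wt\kappa}$ for $t\le\bar t$.
\item $c_0t^\kappa\le\alpha_t\le D$, $0\le\beta_t\le D$ and $|\alpha_t''|+|\beta_t''|\le N^{K_0}$ for $t\in[T_0,1]$.
\end{itemize}
\end{assumption}

All of these conditions belong to the setting of~\cite{gll25}, although three appear outside its list of assumptions. The restriction on $s$ is a hypothesis of its spline approximation theorem (Theorem 5.24). The range $\alpha_t,\beta_t\in[0,1]$ is used in its Lemma 5.15. The lower bound on $\alpha_t$ is used in its Appendix C, and holds automatically when $\alpha$ is positive on $(0,1]$.

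We do not need its assumptions of extra smoothness near the boundary, an upper bound on $p_0$, a lower bound on $\alpha_t^2+\beta_t^2$, an integral bound when $\kappa=1/2$, or a Lipschitz posterior mean.

For the rest of this section fix $\eta\ge2s/d$, and set
\begin{equation}\label{eq:param}
k:=\Big\lceil\frac{d(2\eta+d+1)}{\kappa\delta}\Big\rceil,\qquad
\tau:=N^{-2\eta-d},\qquad
\mathcal E_t:=\begin{cases}N^{-2s/d}&\text{if }t<T_*,\\ N^{-\eta}&\text{if }t\ge T_*.\end{cases}
\end{equation}
Let $j_0$ be the least integer with $2^{j_0d}\ge N$.

\subsection{One Approximation of the Density}\label{sec:f}

\begin{lemma}[Small Residual with Vanishing Moments]\label{lem:f}
There is a function $f$ on $I^d$, with residual $e:=f-p_0$, such that:
\begin{itemize}
\item $f$ is a sum of $O(N)$ terms $c\,y^\nu\mathbf 1_Q(y)$, where $Q\subset I^d$ is an axis-parallel cube, $y^\nu$ is a monomial of degree $O(1)$, and $|c|\le N^{O(1)}$.
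\item $\|e\|_2\lesssim N^{-s/d}$.
\item On each cube of $\mathcal D_{j_0}$, $e$ is orthogonal to all polynomials of degree less than $k$.
\end{itemize}
\end{lemma}

\begin{proof}
We first recall the classical construction of a function $g$ with the first two properties. Put $p:=\min\{p',2\}$, $\theta:=1/p-1/2$ and $\sigma:=s-d\theta>0$. H\"older's inequality and Fact~\ref{fac:whitney} give piecewise polynomials $P_j$ with $\|p_0-P_j\|_p\lesssim2^{-js}$. Let $F_j:=P_j-P_{j-1}$. Quasi-norms on polynomials of bounded degree are equivalent, so rescaling each cube gives
\[
\Big(\sum_{Q\in\mathcal D_j}\|F_j\|_{L^2(Q)}^p\Big)^{1/p}\lesssim2^{jd\theta}\|F_j\|_p\lesssim2^{-j\sigma}.
\]
In particular, $p_0=P_{j_0}+\sum_{j>j_0}F_j$ in $L^2$.

Fix $\epsilon>0$ with $\epsilon\theta<\sigma$. Form $g$ from this series by keeping $F_{j_0+i}$ only on the $\lfloor N2^{-\epsilon i}\rfloor$ cubes where its $L^2$ norm is largest. After the $n$ largest entries of a sequence $v$ are removed, each remaining entry is at most $(n+1)^{-1/p}\|v\|_p$. The remainder therefore has $\ell^2$ norm at most $(n+1)^{-\theta}\|v\|_p$. Hence
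\[
\|p_0-g\|_2\lesssim\sum_{i\ge1}(N2^{-\epsilon i})^{-\theta}\,2^{-(j_0+i)\sigma}\lesssim N^{-\theta-\sigma/d}=N^{-s/d}.
\]

Now let $\Pi$ be the orthogonal projection onto piecewise polynomials of degree less than $k$ on $\mathcal D_{j_0}$, and put
\[
f:=g+\Pi(p_0-g).
\]
Then $e=(\mathrm{Id}-\Pi)(g-p_0)$, which gives the last two claims. Moreover, $f$ is a sum of $O(N)$ polynomial pieces of bounded degree. Each has $L^2$ norm $O(1)$ and lives on a cube of side at least $N^{-O(1)}$. By rescaling, its monomial coefficients are at most $N^{O(1)}$.
\end{proof}

\subsection{Bounds on the Clipped Ratio}\label{sec:ratio}

Put $R_{y_i}:=1$ and $R_{z_i}:=2\sqrt{\eta\log N}$. For $\xi\in\{y_i,z_i\}$, our approximation of $m_\xi$ is
\begin{equation}\label{eq:r}
r_\xi:=\clip\Big(\frac{K_\xi f}{\max\{K_1f,\tau\}};-R_\xi,R_\xi\Big).
\end{equation}

\begin{lemma}[Both Rates]\label{lem:ratio}
Let $t\in[T_0,1]$ and $\xi\in\{y_i,z_i\}$. Suppose that a measurable function $\wh m$ satisfies:
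\begin{itemize}
\item $|\wh m|\le R_\xi$ on $\R^d$.
\item $|\wh m-r_\xi|\le N^{-\eta}$ on $[-N,N]^d$.
\end{itemize}
Then $\int(\wh m-m_\xi)^2\,p_t\dd x\lesssim R_\xi^2\,\mathcal E_t$.
\end{lemma}

\begin{proof}
Write $m,r,R$ for $m_\xi,r_\xi,R_\xi$, and let
\[
G:=\{x\in[-N,N]^d:\ p_t(x)\ge\tau,\ |m(x)|\le R\}.
\]

{\bf Step 1. Outside $G$.} For $\xi=y_i$ we always have $|m|\le1$. For $\xi=z_i$, conditional Jensen gives $\E e^{vm(X_t)}\le e^{v^2/2}$ for all real $v$, so $\Pr[|m(X_t)|>R]\le2N^{-2\eta}$. In both cases $\E\,m(X_t)^4\le3$, and
\[
\Pr[X_t\notin G]\le\Pr[\|X_t\|_\infty>N]+(2N)^d\tau+2N^{-2\eta}\lesssim N^{-2\eta}.
\]
By Cauchy--Schwarz, the complement of $G$ contributes $O(R^2N^{-\eta})$. It remains to bound $\int_G(r-m)^2p_t$.

{\bf Step 2. Removing the ratio.} Let $x\in G$ and $\wh p:=\max\{K_1f,\tau\}$. Since $p_t\ge\tau$, we have $|\wh p-p_t|\le|K_1e|$. Consider the identity
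\[
p_t\cdot(r-m)=(p_t-\wh p)\,r+K_\xi e+(\wh p\,r-K_\xi f).
\]
The number $r$ is the point of $[-R,R]$ nearest to $K_\xi f/\wh p$, and $m\in[-R,R]$. Therefore $(\wh p\,r-K_\xi f)(r-m)\le0$. Multiplying the identity by $r-m$ now gives
\[
p_t\,|r-m|\le R\,|K_1e|+|K_\xi e|.
\]
So it suffices to show that $J_\zeta:=\int_G(K_\zeta e)^2/p_t\dd x\lesssim\mathcal E_t$ for $\zeta\in\{1,\xi\}$.

{\bf Step 3. All times.} Cauchy--Schwarz in $y$ gives
\[
(K_\zeta e)^2\le p_t\int_{I^d}\zeta^2\,\alpha_t^{-d}\varphi(z)\,\frac{e(y)^2}{p_0(y)}\dd y.
\]
For each $y\in I^d$ we have $\int\zeta^2\alpha_t^{-d}\varphi(z)\dd x\le1$. Thus $J_\zeta\le C_0\|e\|_2^2\lesssim N^{-2s/d}$.

{\bf Step 4. Times $t\ge T_*$.} Here $\alpha_t\ge c_0N^{-(1-\kappa\delta)/d}$. The derivatives of order $k$ of $y\mapsto\zeta\,\alpha_t^{-d}\varphi(z)$ are $O(\alpha_t^{-d-k})$ on $I^d$, uniformly in $x$. On each cube of $\mathcal D_{j_0}$, subtract from this function its Taylor polynomial of degree $k-1$, which is orthogonal to $e$. This gives
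\[
|K_\zeta e|\lesssim\alpha_t^{-d-k}N^{-k/d}\|e\|_1\lesssim N^{1-k\kappa\delta/d}\le\tau,
\]
where the last step is the choice of $k$ in~\eqref{eq:param}. Thus $J_\zeta\lesssim(2N)^d\tau\lesssim N^{-\eta}$.
\end{proof}

\subsection{Sub-Neural Networks}\label{sec:sub}

All magnitudes and inverse accuracies below are powers of $N$. The next definition does the bookkeeping once.

\begin{definition}[Cost]
Let $M\in\{1,N\}$, and let $g$ be a real function on a closed box in $[-N^{O(1)},N^{O(1)}]^n$, with $n$ fixed. We say that $g$ has \emph{cost $M$} if:
\begin{itemize}
\item Its supremum norm and Lipschitz constant are at most $N^{O(1)}$.
\item For every fixed $A$, it is uniformly within $N^{-A}$ of a network with $O(\log^3N)$ layers, $O(M)$ neurons and nonzero parameters per layer, and $B=N^{O(1)}$. The constants in this item may depend on $A$.
\end{itemize}
\end{definition}

Cost $N$ yields networks of size~\eqref{eq:new}. The identity $v=v_+-(-v)_+$ carries a value through a layer, so networks can be chained or run side by side. This gives three rules.
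\begin{itemize}
\item Affine maps with coefficients at most $N^{O(1)}$, as well as $\max$, $\min$ and $\clip$, have cost $1$.
\item If $g,g_1,\dots,g_n$ have cost $M$, so does $g(g_1,\dots,g_n)$ whenever it is defined. Indeed, approximate the $g_i$, clip the results to the domain of $g$, and apply a network for $g$. The inner errors grow by at most the Lipschitz constant of $g$.
\item A sum of $O(N)$ functions of cost $1$, with uniform constants, has cost $N$.
\end{itemize}

\begin{lemma}[Multiplication, after~\cite{yar17}]\label{lem:mult}
Fix $A$ and let $1\le H\le N^{O(1)}$. There is a network $\mult$ of width $O(1)$, depth $O(\log N)$ and $B=N^{O(1)}$ such that $|\mult(v,w)-vw|\le N^{-A}|v|$ for $|v|,|w|\le H$. In particular, multiplication has cost $1$.
\end{lemma}

\begin{proof}
Let $\Lambda(v):=2v_+-4(v-\frac12)_+$ be the tent map. The function $q(v):=|v|-\sum_{i=1}^n4^{-i}\Lambda^{\circ i}(|v|)$ is the piecewise linear interpolant of $v^2$ on $[-1,1]$ with mesh $2^{-n}$~\cite[proof of Proposition 2]{yar17}. It is a network of width $O(1)$ and depth $O(n)$, and $q(v)-v^2$ is $2^{-n}$-Lipschitz on $[-1,1]$. So $H^2\big(q(\frac{w+v}{2H})-q(\frac{w-v}{2H})\big)$ is within $H2^{-n}|v|$ of $vw$. Take $n=O(\log N)$.
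\end{proof}

\begin{lemma}[Functions Holomorphic in a Sector]\label{lem:sector}
Suppose that a fixed function $g$ satisfies:
\begin{itemize}
\item $g$ is holomorphic on $\{v\ne0:|\arg v|<\pi/4\}$ and real on $(0,\infty)$.
\item $|g(v)|\le c(|v|^c+|v|^{-c})$ on this sector, for some $c>0$.
\end{itemize}
Then $g$ has cost $1$ on $[N^{-b},N^b]$ for every fixed $b>0$. In particular, this holds for every real power $v^\gamma$.
\end{lemma}

\begin{proof}
For $v\in[N^{-b},N^b]$, the disc with center $v$ and radius $v/2$ lies in the sector, and $|g|\le H=N^{O(1)}$ on it. By Cauchy's estimates, $g(v(1+w/2))=\sum_{n\ge0}c_n(v)w^n$ with $|c_n(v)|\le H$. In particular $|g'(v)|\le N^{O(1)}$.

Put $v_j:=(5/4)^jN^{-b}$ and $w_j:=\clip(2v/v_j-2;0,\frac12)$. Telescoping over the $O(\log N)$ indices $j\ge0$ with $v_j\le N^b$ gives
\[
g(v)-g(v_0)=\sum_j\big(g(\clip(v;v_j,v_{j+1}))-g(v_j)\big)=\sum_j\sum_{n\ge1}c_n(v_j)\,w_j^n.
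\]
Truncate each inner series at degree $n_0$, with error at most $H2^{-n_0}$. Evaluate it by Horner's rule, using multiplications of accuracy $\epsilon$. Since $0\le w_j\le\frac12$, the exact intermediate values are at most $2H$ in absolute value and the accumulated error is at most $2\epsilon$. So $n_0=O(\log N)$ and $\epsilon=N^{-A-1}$ give total error at most $N^{-A}$. Evaluate the polynomials one after another, carrying $v$ and the running sum. This takes width $O(1)$ and $O(\log^2N)$ multiplications.
\end{proof}

\begin{lemma}[Cost of the Ratio]\label{lem:cost}
Each function $r_\xi(x,\alpha,\beta)$ in~\eqref{eq:r} has cost $N$ on $[-N,N]^d\times[c_0T_0^\kappa,D]\times[0,D]$.
\end{lemma}

\begin{proof}
The entire function $\Gamma_i(v):=\int_0^vz^i\varphi(z)\dd z$ satisfies $|\Gamma_i(v)|\le|v|^{i+1}$ on the sector, because $\operatorname{Re}z^2\ge0$ there. On $\R$ it is bounded and Lipschitz, and by parity
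\[
\Gamma_i(v)=\Gamma_i(\max\{v,N^{-b}\})+(-1)^{i+1}\Gamma_i(\max\{-v,N^{-b}\})+O(N^{-b}).
\]
Since $b$ is arbitrary, Lemma~\ref{lem:sector} shows that $\Gamma_i$ has cost $1$ on any interval $[-N^{O(1)},N^{O(1)}]$.

For scalar $x$, a fixed $n$ and $[l,r]\subset[-1,1]$, let
\[
\Psi(x,\alpha,\beta):=\int_l^ry^n\,\alpha^{-1}\varphi\Big(\frac{x-\beta y}{\alpha}\Big)\dd y.
\]
For $\beta>0$, the substitution $y=(x-\alpha z)/\beta$ gives
\[
\Psi=\beta^{-n-1}\sum_{i=0}^n\binom ni x^{n-i}(-\alpha)^i\Big(\Gamma_i\Big(\frac{x-\beta l}{\alpha}\Big)-\Gamma_i\Big(\frac{x-\beta r}{\alpha}\Big)\Big).
\]
Hence $\Psi(x,\alpha,\max\{\beta,N^{-b}\})$ has cost $1$ for every fixed $b$. The defining integral shows that $\Psi$ and its gradient are $O(\alpha^{-2})$, so this modification changes $\Psi$ by $O(N^{2\kappa R_0-b})$. Therefore $\Psi$ itself has cost $1$, uniformly in $l$ and $r$.

By Lemma~\ref{lem:f} and Fubini's theorem, $K_1f$ and $K_{y_i}f$ are linear combinations of $O(N)$ products of $d$ such integrals, with coefficients at most $N^{O(1)}$. So they have cost $N$. The composition rule gives cost $N$ for $K_{z_i}f=(x_iK_1f-\beta K_{y_i}f)/\alpha$. It also gives cost $N$ for $r_\xi$, whose denominator lies in $[\tau,N^{O(1)}]$.
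\end{proof}

\subsection{One Network for All Times}\label{sec:assemble}

\begin{proposition}[Acceleration Error at Every Time]\label{prop:all}
There are a constant $A$ and a network $U$ of size~\eqref{eq:new} such that, for every $t\in[T_0,1]$ and every $\vartheta$ that is $A$-accurate at $t$,
\[
\int\|U(x,\vartheta)-a_t(x)\|_2^2\,p_t(x)\dd x\lesssim\big((\alpha_t'')^2\log N+(\beta_t'')^2\big)\,\mathcal E_t.
\]
\end{proposition}

\begin{proof}
Write $\vartheta=(\wh\alpha,\wh\beta,\lambda,\mu)$ and clip $(\wh\alpha,\wh\beta)$ to $[c_0T_0^\kappa,D]\times[0,D]$. Apply a network of accuracy $N^{-\eta}/2$ from Lemma~\ref{lem:cost}, clip its output to $[-R_\xi,R_\xi]$, and call the result $\wh m_\xi$. Since $r_\xi$ is $N^{O(1)}$-Lipschitz, $\wh m_\xi$ satisfies the hypotheses of Lemma~\ref{lem:ratio} once $A>\eta$ is large enough. Define
\[
U_i:=\mult(\lambda,\wh m_{z_i})+\mult(\mu,\wh m_{y_i}).
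\]
By Lemma~\ref{lem:mult} with $H=2N^{K_0}$ and Definition~\ref{def:rep},
\begin{equation}\label{eq:last}
|U_i-\alpha_t''\wh m_{z_i}-\beta_t''\wh m_{y_i}|\lesssim(|\alpha_t''|+|\beta_t''|)\,N^{-A}\sqrt{\log N}\lesssim(|\alpha_t''|+|\beta_t''|)\,N^{-\eta}.
\end{equation}
Now compare with~\eqref{eq:a} and apply Lemma~\ref{lem:ratio}, using $R_{z_i}^2=4\eta\log N$ and $R_{y_i}^2=1$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Both approximation rates for second order flow matching come from the residual of one piecewise polynomial. Its $L^2$ norm gives the small time rate, and its vanishing moments give the large time rate. The second derivatives of the schedule enter only through the last two multiplications. The same argument therefore applies to the velocity and to derivatives of any fixed order, under the corresponding conditions on the schedule.

\appendix
\section*{Appendix}

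\paragraph{Roadmap.} Sections~\ref{app:small} and~\ref{app:large} deduce the two theorems from Proposition~\ref{prop:all}. Section~\ref{app:counter}, which is not needed for either proof, shows that the large time statement requires a condition on the schedule.

\section{Proof for Small \texorpdfstring{$t$}{t}}\label{app:small}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
On $[T_0,\bar t]$, each of $\alpha,\beta,\alpha'',\beta''$ has the form $c+c't^\gamma$, and so has cost $1$ by Lemma~\ref{lem:sector}. If both second derivatives vanish identically, take $\lambda=\mu=0$. Otherwise $|\alpha_t''|+|\beta_t''|\ge N^{-O(1)}$ on this interval, so a high enough absolute accuracy gives the relative accuracy in Definition~\ref{def:rep}. In either case some network $\vartheta(t)$ of size~\eqref{eq:new} is $A$-accurate on $[T_0,\bar t]\supset[T_0,3T_*]$. Apply Proposition~\ref{prop:all} with $\eta=2s/d$ and put $u_1(x,t):=U(x,\vartheta(t))$.
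\end{proof}

\section{Proof for Large \texorpdfstring{$t$}{t}}\label{app:large}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
We may increase $\eta$ so that $\eta\ge2s/d$. On $[2t_*,1]$ we have $\mathcal E_t=N^{-\eta}$.

{\bf Proof of Parts 1 and 2.} Apply Proposition~\ref{prop:all}. For Part 1 take $\vartheta=(\alpha_t,\beta_t,\alpha_t'',\beta_t'')$. For Part 2 take the network $\vartheta(t)$ from Definition~\ref{def:rep}.

{\bf Proof of Part 3.} The power law case is Section~\ref{app:small} with $\bar t=1$. In the smooth case, let $g$ be any of $\alpha,\beta,\alpha'',\beta''$. Cut $[\bar t,1]$ into $N$ equal intervals $[t_j,t_{j+1}]$ and write
\[
g(t)=g(\min\{t,\bar t\})+\sum_j\big(g(\clip(t;t_j,t_{j+1}))-g(t_j)\big).
\]
The first term has cost $1$. In the $j$-th summand, replace $g$ by its Taylor polynomial of fixed degree $n$ at $t_j$. Each summand then has cost $1$, and the total error is $O(N^{-n})$. Since $n$ is arbitrary, $g$ has cost $N$ on $[T_0,1]$. Finally, $|\alpha_t''|+|\beta_t''|\ge N^{-O(1)}$ on $[T_0,1]$, by the power laws and the compactness of $[\bar t,1]$. So absolute accuracy again gives relative accuracy.
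\end{proof}

\section{A Condition on the Schedule Is Needed}\label{app:counter}

\begin{proposition}[Failure for an Unrestricted Schedule]\label{prop:counter}
There are a target and a $C^\infty$ schedule, satisfying all assumptions of~\cite{gll25}, with the following property. For $\eta>0$, $t_*\le1/4$ and large $N$, no ReLU network with input $(x,t)$ satisfies~\eqref{eq:large}, whatever its size.
\end{proposition}

\begin{proof}
Let $d=1$, let $p_0$ be uniform, and let $\alpha_t=t$. Let $\beta$ decrease smoothly from $1$ to $0$, with $\beta_t=1-t$ near $0$ and $\beta_t=1-t+(t-\frac12)^4/12$ near $\frac12$. The only assumption of~\cite{gll25} that needs checking is the Lipschitz bound on $\E[Y\mid X_t=x]$. For $\beta_t>0$ the posterior is a Gaussian of variance $\alpha_t^2/\beta_t^2$ truncated to $[-1,1]$. Hence
\[
0\le\partial_x\E[Y\mid X_t=x]=\frac{\beta_t}{\alpha_t^2}\operatorname{Var}[Y\mid X_t=x]\le\min\Big\{\frac{\beta_t}{\alpha_t^2},\frac1{\beta_t}\Big\}=O(1).
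\]

At $t=\frac12+\epsilon$ with small $\epsilon>0$, we have $\alpha_t''=0$ and $\beta_t''=\epsilon^2$. Dividing~\eqref{eq:large} by $\epsilon^4$ gives
\[
\int\big(\epsilon^{-2}u_2(x,t)-\E[Y\mid X_t=x]\big)^2\,p_t(x)\dd x\lesssim N^{-\eta}.
\]
For each $x$, the function $u_2(x,\frac12+\epsilon)$ is affine in $\epsilon$ for small $\epsilon>0$. This remains true if $u_2$ also receives the output of another ReLU network. So as $\epsilon\downarrow0$, the quantity $\epsilon^{-2}|u_2|$ either is eventually zero or tends to infinity. Fatou's lemma gives $\E\big[\E[Y\mid X_{1/2}]^2\big]\lesssim N^{-\eta}$. The left side is a positive constant, which is a contradiction for large $N$.
\end{proof}

In this example the obstruction is that the right side of~\eqref{eq:large} vanishes at one time. If a network computes $\alpha_t,\beta_t,\alpha_t'',\beta_t''$ only to absolute accuracy $N^{-A}$, then~\eqref{eq:last} gains a term $O(N^{-A}\sqrt{\log N})$. In that case~\eqref{eq:large} still holds up to an additive error $O(N^{-2A}\log N)$.

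\end{document}
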